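\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ri}{\mathrm{i}}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The Order of Convergence of a Subspace Method for the Structured Real Stability Radius,\\ and a Globally Convergent Variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
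\noindent
The structured real stability radius of a stable system $x'=Ax$ is the reciprocal of the maximum of a function $\mu$ of the frequency, which may be nonsmooth and even discontinuous. Aliyev proved that an interpolatory subspace method for this problem converges locally quadratically, provided that a certain singular value is simple, the maximum is nondegenerate, and the reduced resolvents stay bounded. We show that under these assumptions the R-order is at least $(3+\sqrt{13})/2\approx3.30$, and we give an infinite-dimensional example in which the local iteration has exactly this order. Simplicity is not needed for superquadratic convergence: with bounded reduced resolvents, a rank condition and quadratic decay of $\mu$ give order $5/2$. We also propose a variant that uses the same linear solves, together with an upper bound for a resolvent norm of $A$. If its reduced problems are solved exactly, it converges for every stable system and from every start to the global maximum of $\mu$ on any compact frequency interval. On a sufficiently large interval this gives guaranteed lower bounds for the radius. If there are finitely many global maximizers, accuracy $\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ iterations, even when $\mu$ is discontinuous at them.
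\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ have all its eigenvalues in the open left half-plane, so that the system
\[
x'=Ax
\]
is asymptotically stable. Uncertainty in the model is often described by replacing $A$ with $A+B\Delta C$, where $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$ are given and $\Delta$ is an unknown real matrix. The infimum of the spectral norms $\|\Delta\|$ for which stability is lost is the \emph{structured real stability radius} $r_\R(A;B,C)$. Put $H(s):=C(sI-A)^{-1}B$ and, for $M\in\C^{p\times m}$,
\begin{equation}\label{eq:mu}
T(M,\gamma):=\begin{bmatrix}\Real M&-\gamma\Imag M\\ \gamma^{-1}\Imag M&\Real M\end{bmatrix},
\qquad
\mu(M):=\inf_{\gamma\in(0,1]}\sigma_2(T(M,\gamma)),
\end{equation}
where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. Qiu et al.\ \cite{Qiu} showed that
\[
r_\R(A;B,C)^{-1}=\sup_{\omega\in\R}\mu(\omega),\qquad \mu(\omega):=\mu(H(\ri\omega)).
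\]
We use two more facts from \cite{Qiu}. The function minimized in \eqref{eq:mu} is unimodal, so its minimizers form an interval. If $\min\{m,p\}=1$, then
\begin{equation}\label{eq:vector}
\mu(M)=\min_{\gamma\in\R}\|\Real M-\gamma\Imag M\|.
\end{equation}
The scalar case of \eqref{eq:vector} already shows that $\mu$ is discontinuous: $\mu(M)=|M|$ for real $M$, and $\mu(M)=0$ otherwise.

\subsection{Literature Review}

Methods suited to large $n$ include a Newton method for the unstructured real radius \cite{FS}, an iteration that gives upper bounds for the Frobenius-norm radius \cite{GGMO}, and subspace methods for the real pseudospectral abscissa \cite{LV}. The work closest to ours is that of Aliyev \cite{Aliyev}, who adapted the $\mathcal L_\infty$-norm method of \cite{ABMSV} to $r_\R(A;B,C)$. The main result there, \cite[Theorem~3.7]{Aliyev}, is the estimate $e_{k+1}\le ce_k^2$ for the errors $e_k=|\omega_k-\omega_*|$ of iterates near a maximizer $\omega_*$. It assumes that $\sigma_2$ is simple at the optimum, that $\mu''(\omega_*)\ne0$, and that the reduced resolvents are uniformly bounded at $\ri\omega_*$. The nonsmooth cases are left open, and the limit need not be a global maximizer.

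More is known about extreme eigenvalues of Hermitian matrix functions. Kangal et al.\ \cite{KMMM} analyze a subspace method in infinite dimensions. For one parameter, Kressner, Lu and Vandereycken \cite{KLV} obtain the order $1+\sqrt2$ at a simple eigenvalue, and Kangal and Mengi \cite{KM} obtain quadratic convergence at a generic kink. As in \cite{KLV}, we gain order by using interpolation at earlier iterates. The resulting recurrence is classical for line searches based on Hermite interpolation of a smooth function \cite{Tamir}. These results do not cover a maximin problem for a second singular value.

For the $\mathcal L_\infty$ norm, global optimality can be checked afterwards through a large eigenvalue problem \cite{SMV}. Computable error bounds drive the greedy approximation methods of \cite{BCN,MMG,SK}. Our global method combines such a residual bound with two older ideas: sampling at the maximum of an upper envelope \cite{Shubert}, and regularizing a real perturbation problem by small complex perturbations \cite{PP}.

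We prove the following results. The types of maximizers are specified in Definition~\ref{def:types}.
\begin{itemize}
\item Under the assumptions of \cite{Aliyev}, the unchanged method satisfies
\[
e_{k+1}\le c\,e_k^2\,(ce_{k-1})^3(ce_{k-2})^3\cdots,
\]
where the product runs over consecutive iterates near $\omega_*$. The R-order is therefore at least
\[
\rho_*:=(3+\sqrt{13})/2 .
\]
With bounded reduced resolvents, the same holds at every \emph{regular} maximizer, where $\sigma_2$ may be multiple. Order $5/2$ holds at every \emph{strong} maximizer (Theorem~\ref{thm:local}).
\item The exponent $\rho_*$ in this theorem cannot be increased, even for a simple singular value (Theorem~\ref{thm:sharp}).
\item Given a resolvent bound $\kappa$ and exact solution of the reduced problems, a variant converges globally on any compact frequency interval for every stable system. With finitely many global maximizers it needs $O(\log\kappa+\log\log(1/\varepsilon))$ iterations. At a unique regular global maximizer it has order $\rho_*$, with no assumption on the reduced matrices (Theorem~\ref{thm:global}).
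\end{itemize}

Section~\ref{sec:framework} describes the two methods, Section~\ref{sec:roc} analyzes their convergence, and Section~\ref{sec:example} contains the example.

\section{Subspace Frameworks for $r_\R(A;B,C)$}\label{sec:framework}

For finite $n$, a nested sequence of subspaces eventually becomes stationary, so a rate is informative only if its constants are uniform. As in \cite{KMMM}, we therefore also admit $n=\infty$. Then $A$ is a bounded operator on a real Hilbert space with spectrum in the open left half-plane, $B$ and $C$ are bounded, and $m,p$ are finite. We write
\[
D(\omega):=\ri\omega I-A,\qquad \beta:=\inf_{\omega\in\R}\|D(\omega)^{-1}\|^{-1}>0,
\]
\[
\cK(\omega):=\Col\begin{bmatrix}D(\omega)^{-1}B&D(\omega)^{-2}B&D(\omega)^{-3}B\end{bmatrix}.
\]
Subspaces $\cV$ are complex and finite-dimensional, and $V$ denotes a matrix whose columns form an orthonormal basis of $\cV$.

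The task is to maximize $\mu$ over a frequency interval $\Omega$. The function $\mu$ is even, and $\mu(\omega)\le\|B\|\|C\|/(|\omega|-\|A\|)$ for $|\omega|>\|A\|$. Hence, for any finite $\bar r\ge r_\R(A;B,C)$, the maximum over
\begin{equation}\label{eq:Omega}
\Omega=\big[0,\ \|A\|+\|B\|\|C\|\bar r\big]
\end{equation}
equals $r_\R(A;B,C)^{-1}$.

The method of \cite{Aliyev} is Algorithm~\ref{alg1}, stated there with $\Omega=\R$. It is based on the Galerkin model
\[
H^\cV(s):=CV(sI-V^*AV)^{-1}V^*B .
\]

\begin{algorithm}[h]
\caption{The subspace method of \cite{Aliyev}}\label{alg1}
\begin{algorithmic}[1]
\STATE Pick $\omega_1\in\Omega$ and set $\cV_1\gets\cK(\omega_1)$.
\FOR{$k=1,2,\dots$}
\STATE $\omega_{k+1}\gets$ a maximizer of $\mu(H^{\cV_k}(\ri\omega))$ over $\Omega$.
\STATE $\cV_{k+1}\gets\cV_k+\cK(\omega_{k+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We need the following standard interpolation property \cite[Theorem~1]{BG}.

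\begin{lemma}\label{lem:interp}
If $\cK(\widehat\omega)\subseteq\cV$ and $\ri\widehat\omega I-V^*AV$ is invertible, then $H^\cV-H$ vanishes to order at least three at $\ri\widehat\omega$.
\end{lemma}
\begin{proof}
We have $H(\ri\omega)-H^\cV(\ri\omega)=C\big(I-V(V^*DV)^{-1}V^*D\big)D^{-1}B$ with $D=D(\omega)$. The middle factor is bounded near $\widehat\omega$ and annihilates $\cV$. The second-order Taylor polynomial of $D^{-1}B$ at $\widehat\omega$ has its columns in $\cV$.
\end{proof}

The Galerkin model can have poles on the imaginary axis, and it can miss peaks of $\mu$. To avoid the poles we use least squares. Let $P^\cV(\omega)$ be the orthogonal projector onto $D(\omega)\cV$, and put
\begin{equation}\label{eq:ls}
\begin{aligned}
R^\cV(\omega)&:=(I-P^\cV(\omega))B,\\
\widetilde H^\cV(\omega)&:=CV(D(\omega)V)^\dagger B=H(\ri\omega)-CD(\omega)^{-1}R^\cV(\omega).
\end{aligned}
\end{equation}
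To avoid missing peaks we turn the residual $R^\cV$ into an upper bound for $\mu$. Adding a multiple of $\|R^\cV\|$ to $\mu(\widetilde H^\cV)$ would not suffice, because $\mu$ is discontinuous. The correction must go inside the inner minimization. Define
\[
\begin{array}{llll}
\Gamma=(0,1],&\phi(M,\gamma)=\sigma_2(T(M,\gamma)),&\ell(\gamma)=1/\gamma&\text{if }\min\{m,p\}\ge2,\\[2pt]
\Gamma=\R,&\phi(M,\gamma)=\|\Real M-\gamma\Imag M\|,&\ell(\gamma)=\sqrt{1+\gamma^2}&\text{if }\min\{m,p\}=1,
\end{array}
\]
and, for $\eta\ge0$,
\begin{equation}\label{eq:mueta}
\mu(M,\eta):=\inf_{\gamma\in\Gamma}\{\phi(M,\gamma)+\eta\,\ell(\gamma)\}.
\end{equation}
Then $\mu(M,0)=\mu(M)$ and $\mu(M,\eta)\le\|M\|+\eta$. As an infimum of continuous functions, \eqref{eq:mueta} is upper semicontinuous in $(M,\eta)$.

Now let $\Omega$ be compact and let
\begin{equation}\label{eq:kappa}
\kappa\ge\max\Big\{2,\ \max_{\omega\in\Omega}\|CD(\omega)^{-1}\|\Big\}.
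\end{equation}
Algorithm~\ref{alg2} maximizes the function
\[
U^\cV(\omega):=\mu\big(\widetilde H^\cV(\omega),\ \kappa\|R^\cV(\omega)\|\big),
\]
which attains its maximum on $\Omega$ by upper semicontinuity.

\begin{algorithm}[h]
\caption{Subspace method with a residual correction}\label{alg2}
\begin{algorithmic}[1]
\STATE Pick any subspace $\cV_0$, for instance $\{0\}$.
\FOR{$k=0,1,\dots$}
\STATE $\omega_{k+1}\gets$ a maximizer of $U^{\cV_k}$ over $\Omega$, and $u_k\gets U^{\cV_k}(\omega_{k+1})$.
\STATE Stop if $R^{\cV_k}(\omega_{k+1})=0$.
\STATE $\cV_{k+1}\gets\cV_k+\cK(\omega_{k+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Both algorithms need one factorization and three block solves per iteration. After a thin QR factorization of $[V\ \ AV\ \ B]$, the evaluation of $U^\cV$ involves only matrices whose sizes do not depend on $n$. As in \cite{Aliyev}, we assume that the reduced problems are solved exactly. We neither claim nor use unimodality of the objective in \eqref{eq:mueta} for $\eta>0$.

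\begin{lemma}\label{lem:res}
The following statements hold for every subspace $\cV$.
\begin{enumerate}
\item[\bf(i)] For $\omega\in\Omega$, we have $\mu(\omega)\le U^\cV(\omega)\le\mu\big(H(\ri\omega),2\kappa\|R^\cV(\omega)\|\big)$.
\item[\bf(ii)] If $w_1,\dots,w_\nu\in\R$ are distinct and $\cK(w_j)\subseteq\cV$ for all $j$, then
\[
\|R^\cV(\omega)\|\le\|B\|\prod_{j=1}^\nu\big(|\omega-w_j|/\beta\big)^3\qquad(\omega\in\R).
\]
\item[\bf(iii)] For each $\omega_*\in\R$, the function $R^\cV$ extends analytically to the complex disc $|\omega-\omega_*|\le\beta/4$, where its norm is at most $5\|B\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have
\begin{equation}\label{eq:scale}
T(E,\gamma)=\diag(I,\gamma^{-1}I)\,T(E,1)\diag(I,\gamma I),\qquad\|T(E,1)\|=\|E\|,
\end{equation}
and $\Real E-\gamma\Imag E=\Real((1+\ri\gamma)E)$. In both cases it follows that $|\phi(M+E,\gamma)-\phi(M,\gamma)|\le\ell(\gamma)\|E\|$. Hence $\mu(M+E,\eta)\le\mu(M,\eta+\|E\|)$. Apply this twice, using $\|H(\ri\omega)-\widetilde H^\cV(\omega)\|\le\kappa\|R^\cV(\omega)\|$.

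(ii) Put
\[
f(z)=\prod_j\Big(\frac{\ri w_j-\ri\omega}{\ri w_j-z}\Big)^3,\qquad g(z)=\frac{1-f(z)}{\ri\omega-z}.
\]
The rational function $g$ vanishes at infinity. Its poles lie among the points $\ri w_j$ and have order at most three. By partial fractions, the columns of $g(A)B$ lie in $\cV$. Therefore
\[
R^\cV(\omega)=(I-P^\cV(\omega))\big(B-D(\omega)g(A)B\big)=(I-P^\cV(\omega))f(A)B,
\]
and $\|f(A)\|\le\prod_j(|\omega-w_j|/\beta)^3$.

(iii) Let the columns of $Q$ be an orthonormal basis of $D(\omega_*)\cV$, and put $Z=\ri D(\omega_*)^{-1}$. Since $D(\omega_*+t)=(I+tZ)D(\omega_*)$, for real $t$ we have
\[
P^\cV(\omega_*+t)=(I+tZ)Q\,\big[Q^*(I+tZ^*)(I+tZ)Q\big]^{-1}Q^*(I+tZ^*).
\]
For complex $|t|\le\beta/4$, the matrix in brackets is within $9/16$ of the identity. So the right-hand side is analytic there, with norm at most $25/7$.
\end{proof}

\section{Rate of Convergence Analysis}\label{sec:roc}

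A \emph{constant} is a positive number that may depend on $H$, $\Omega$, $\beta$, $\|B\|$, $\|C\|$ and on quantities fixed in the statement at hand. It does not otherwise depend on $A$ or $n$. It never depends on $k$, on the subspaces, or on $\kappa$. Within proofs, $c$ may change from line to line.

Let $\omega_*$ be a local maximizer of $\mu$ and put $M_*:=H(\ri\omega_*)$. Three situations are set apart in \cite{Aliyev}.

\smallskip\noindent\textbf{Case 1:} $M_*$ is real, as happens when $\omega_*=0$.

\smallskip\noindent\textbf{Case 2:} the infimum in \eqref{eq:mu} is attained at $\gamma=1$.

\smallskip\noindent\textbf{Case 3:} $\Imag M_*$ has rank one, as is typical when $\min\{m,p\}=1$.

\smallskip\noindent
The first two are excluded there, and the third is avoided by truncating the range of $\gamma$. We do not truncate, and we classify maximizers as follows.

\begin{definition}\label{def:types}
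A matrix $M_*$ satisfies the \emph{rank condition} if $\rank\Imag M_*\ge\min\{2,m,p\}$. Such a matrix is
\begin{itemize}
\item of \emph{type (a)} if $\min\{m,p\}\ge2$ and $\phi(M_*,\cdot)$ has a minimizer $\gamma_*\in(0,1)$ at which $\sigma_2$ is simple;
\item of \emph{type (b)} if $\min\{m,p\}\ge2$ and $\phi(M_*,\cdot)$ has a minimizer $\gamma_*\in(0,1)$ at which both one-sided derivatives are nonzero;
\item of \emph{type (c)} if $\min\{m,p\}=1$ and $\mu(M_*)>0$.
\end{itemize}
The maximizer $\omega_*$ is \emph{strong} if $M_*$ satisfies the rank condition and, for some $c_0>0$,
\begin{equation}\label{eq:growth}
\mu(\omega)\le\mu(\omega_*)-c_0(\omega-\omega_*)^2\qquad\text{for all real $\omega$ near }\omega_*.
\end{equation}
It is \emph{regular} if it is strong and $M_*$ is of type (a), (b) or (c). It is \emph{transversal} if $M_*$ is real, $\sigma_1(M_*)$ is positive and simple with singular vectors $u,v$, and $u^TYv\ne0$ for $Y=\frac{d}{d\omega}\Imag H(\ri\omega)\big|_{\omega=\omega_*}$.
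\end{definition}

Outside Cases 1--3, the hypotheses on $\omega_*$ in \cite[Theorem~3.7]{Aliyev} say that it is regular of type (a). In type (b), $\sigma_2$ is multiple, with no restriction on the multiplicity. Type (c) belongs to Case~3, strong maximizers may belong to Case~2, and transversal maximizers belong to Case~1.

\subsection{The inner minimization}

\begin{lemma}[Lipschitz continuity]\label{lem:lip}
Suppose that $M_*$ satisfies the rank condition. For $(M,\eta)$ near $(M_*,0)$, the function $\mu(M,\eta)$ is Lipschitz and the infimum in \eqref{eq:mueta} is attained. As $(M,\eta)\to(M_*,0)$, the minimizers approach the set of minimizers of $\phi(M_*,\cdot)$.
\end{lemma}
\begin{proof}
If $\min\{m,p\}\ge2$, comparison with a submatrix gives $\phi(M,\gamma)\ge\sigma_2(\Imag M)/\gamma$. Otherwise $\phi(M,\gamma)\ge|\gamma|\|\Imag M\|-\|M\|$. Since $\mu(M,\eta)\le\|M\|+\eta$, we may confine $\gamma$ to a fixed compact subset of $\Gamma$. There the objective is continuous, and it is Lipschitz in $(M,\eta)$ uniformly in $\gamma$.
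\end{proof}

To apply the implicit function theorem to the inner problem we need positive curvature in $\gamma$. The next lemma shows that this follows from simplicity. Its proof describes $\mu$ by real quadratic forms, in the spirit of \cite{BRQ}.

\begin{lemma}\label{lem:curv}
If $M_*$ is of type (a), (b) or (c), then $\phi(M_*,\cdot)$ has a unique minimizer $\gamma_*$. In types (a) and (c), $\partial_\gamma^2\phi(M_*,\gamma_*)>0$, and $\mu$ is real analytic near $M_*$. In type (b), $\sigma_1(T(M_*,\gamma_*))>\sigma_2(T(M_*,\gamma_*))$.
\end{lemma}
\begin{proof}
Put $\tau=\mu(M_*)>0$. In type (c) we have $\phi(M_*,\gamma)^2=\tau^2+(\gamma-\gamma_*)^2\|\Imag M_*\|^2$, which gives uniqueness and positive curvature.

Let $\min\{m,p\}\ge2$. Identify $\C^m$ with $\R^{2m}$, and let the matrix $J$ represent multiplication by $\ri$. Let $S_1$ and $S_2$ be the symmetric matrices of the forms
\[
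\|\Real(M_*z)\|^2-\tau^2\|\Real z\|^2\qquad\text{and}\qquad\|\Imag(M_*z)\|^2-\tau^2\|\Imag z\|^2 .
\]
Then $S_1J=JS_2$ and $S_2J=JS_1$. With $Q(\xi)=S_1+\xi S_2$, formula \eqref{eq:scale} gives
\begin{equation}\label{eq:congr}
T(M_*,\gamma)^TT(M_*,\gamma)-\tau^2I=\diag(I,\gamma I)\,Q(\gamma^{-2})\diag(I,\gamma I).
\end{equation}
Let $\lambda(\xi)$ be the second largest eigenvalue of $Q(\xi)$. By Ostrowski's theorem on congruences \cite[Theorem~4.5.9]{HJ}, $\phi(M_*,\gamma)^2-\tau^2$ equals $\lambda(\gamma^{-2})$ times a factor in $[\gamma^2,1]$. Write $\xi_*=\gamma_*^{-2}>1$ and $Q=Q(\xi_*)$.

In type (a), $Q$ has exactly one positive eigenvalue, and its kernel is spanned by a unit vector $z$. Put $f=S_2z$ and $v=Jz$. As $\xi_*$ minimizes $\lambda$ locally, $z^Tf=\lambda'(\xi_*)=0$. Thus $f=Qw$ for some $w$, and the second-order perturbation formula gives $\lambda''(\xi_*)=-2w^TQw$. From $S_1z=-\xi_*f$ we obtain
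\[
Qv=J(S_2+\xi_*S_1)z=(1-\xi_*^2)Jf .
\]
Since $v\notin\ker Q$, we have $f\neq0$. So $Qv$ and $Qw$ are linearly independent, and hence so are $z,v,w$. The identity $z^TQv=0$ gives $z^TJf=0$. Consequently
\[
v^TQv=(1-\xi_*^2)z^Tf=0,\qquad v^TQw=-z^TJf=0 .
\]
If $w^TQw\ge0$, then $Q$ is positive semidefinite on the three-dimensional span of $z,v,w$. This is impossible, as $Q$ has only two nonnegative eigenvalues. Therefore $\lambda''(\xi_*)>0$. It follows that $\phi(M_*,\cdot)$ grows quadratically at $\gamma_*$, that is, $\partial_\gamma^2\phi(M_*,\gamma_*)>0$.

In types (a) and (b), the minimizer $\gamma_*$ is thus isolated. It is unique because the minimizers form an interval. Analyticity of $\mu$ in types (a) and (c) now follows from Lemma~\ref{lem:lip} and the implicit function theorem.

Finally, suppose that $\sigma_1(T(M_*,\gamma_*))=\tau$ in type (b). Then $Q\preceq0$, so $(1+\xi_*)Q(1)=Q+J^TQJ\preceq0$. By \eqref{eq:congr}, $\gamma=1$ is a second minimizer, a contradiction.
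\end{proof}

Lipschitz continuity alone allows a perturbation of size $\epsilon$ to move a strong maximizer by $\sqrt\epsilon$. The next lemma shows that at a regular maximizer it is essentially the \emph{variation} of the perturbation that matters, even if $\mu$ is not differentiable.

\begin{lemma}\label{lem:key}
Let $\omega_*$ be regular. There are constants $c_1,c_2$ such that, for all sufficiently small $t\in\R$, $E_0,E_1\in\C^{p\times m}$ and $\eta_0,\eta_1\ge0$,
\begin{multline*}
\mu\big(H(\ri\omega_*+\ri t)+E_1,\eta_1\big)-\mu(M_*+E_0,\eta_0)\\
\le-c_1t^2+c_2\big(\|E_1-E_0\|+|\eta_1-\eta_0|\big)+c_2|t|\big(\|E_0\|+\eta_0\big).
\end{multline*}
\end{lemma}
\begin{proof}
Near $(M_*,\gamma_*)$ we can write
\[
\phi(M,\gamma)=\mu(\omega_*)+\lambda_{\max}(F(M,\gamma)),\qquad F(M_*,\gamma_*)=0,
\]
with a real analytic, real symmetric matrix function $F$. In types (a) and (c), $F$ is a scalar. In type (b), compress $\left[\begin{smallmatrix}0&T\\T^T&0\end{smallmatrix}\right]-\mu(\omega_*)I$ to the invariant subspace of its eigenvalues near zero. This subspace has an analytic orthonormal basis, because its spectral projector is analytic. By Lemma~\ref{lem:curv}, $\sigma_2$ corresponds to the largest eigenvalue of the cluster.

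We claim the following.
\begin{enumerate}
\item[(1)] Every minimizer $\gamma$ in \eqref{eq:mueta} for $(M_*+E_0,\eta_0)$ satisfies $\gamma-\gamma_*=O(\|E_0\|+\eta_0)$.
\item[(2)] There is an analytic curve $\gamma(t)$ with $\gamma(0)=\gamma_*$ such that, for small $t$,
\[
F(H(\ri\omega_*+\ri t),\gamma(t))\preceq-c_1t^2I .
\]
\end{enumerate}
By Lemmas~\ref{lem:lip} and~\ref{lem:curv}, all minimizers in question are close to $\gamma_*$. In types (a) and (c), the implicit function theorem shows that the minimizer is analytic in $(M,\eta)$. This gives (1), and together with \eqref{eq:growth} it gives (2).

In type (b), let $G=\partial_\gamma F(M_*,\gamma_*)$. The one-sided derivatives of $\phi(M_*,\cdot)$ at $\gamma_*$ are $\lambda_{\min}(G)<0$ and $\lambda_{\max}(G)>0$. Hence $G$ is indefinite, and $\phi(M_*,\gamma)\ge\mu(\omega_*)+c|\gamma-\gamma_*|$ near $\gamma_*$. The perturbation changes the objective by $O(\|E_0\|+\eta_0)$ uniformly near $\gamma_*$, so (1) follows. For (2), expand
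\[
\widehat F(t,g):=F(H(\ri\omega_*+\ri t),\gamma_*+g)=tF_1+gG+O(t^2+g^2).
\]
Let $\gamma_*+g_t$ be an inner minimizer at the frequency $\omega_*+t$. Then $g_t=O(t)$ by (1), and by \eqref{eq:growth},
\begin{equation}\label{eq:Fneg}
\widehat F(t,g_t)\preceq-c_0t^2I.
\end{equation}
Divide by $|t|$ and let $t\to0^\pm$ along suitable sequences. This yields numbers $a_\pm$ with $\pm F_1+a_\pm G\preceq0$. Their sum is $(a_++a_-)G\preceq0$. As $G$ is indefinite, $a_-=-a_+$, and so $F_1=-a_+G$. For $q=O(t)$ we therefore have, with a fixed matrix $F_2$,
\[
\widehat F(t,a_+t+q)=qG+t^2F_2+O(|t|^3+|qt|).
\]
Now \eqref{eq:Fneg} and the indefiniteness of $G$ imply $q_t:=g_t-a_+t=O(t^2)$. Any limit point $b$ of $q_t/t^2$ satisfies $bG+F_2\preceq-c_0I$. Thus (2) holds with $\gamma(t)=\gamma_*+a_+t+bt^2$ and $c_1=c_0/2$.

To finish, define for $w=(E,\eta,g)$ the analytic function
\[
\Psi(t,w)=F\big(H(\ri\omega_*+\ri t)+E,\gamma(t)+g\big)+\eta\,\ell(\gamma(t)+g)I .
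\]
Let $\gamma_*+g$ be a minimizer as in (1), and put $w_j=(E_j,\eta_j,g)$ for $j=0,1$. The left-hand side in the lemma is at most
\[
\lambda_{\max}(\Psi(t,w_1))-\lambda_{\max}(\Psi(0,w_0))\le\lambda_{\max}\big(\Psi(t,w_1)-\Psi(0,w_0)\big).
\]
Since $\Psi(0,0)=0$ and $\Psi$ has bounded first and second derivatives,
\[
\Psi(t,w_1)-\Psi(0,w_0)=\Psi(t,0)+O\big(\|w_1-w_0\|+|t|\,\|w_0\|\big).
\]
The assertion follows from (1) and (2).
\end{proof}

\subsection{Local convergence}

The following one-step estimate serves both algorithms.

\begin{lemma}\label{lem:step}
Let $\omega_*$ be strong, let $\delta>0$, and put $\alpha=3/\delta$. There are constants $\delta_1\le\delta/4$ and $c_3$ with the following property. Let $E$ and $Z$ be analytic on the disc $|\omega-\omega_*|\le\delta$, with norms at most $K$. Suppose that both vanish to order at least three at distinct real points $w_1,\dots,w_\nu$, $\nu\ge1$, within $\delta_1$ of $\omega_*$. Put
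\[
U(\omega)=\mu\big(H(\ri\omega)+E(\omega),\|Z(\omega)\|\big).
\]
If $w\in\R$ satisfies $d:=|w-\omega_*|\le\delta_1$ and $U(w)\ge U(\omega_*)$, then
\[
d^2\le c_3\Pi,\qquad\text{where}\quad\Pi:=K\prod_{j=1}^\nu(\alpha d_j)^3,\quad d_j:=\max\{d,|w_j-\omega_*|\}.
\]
If $\omega_*$ is regular, then also $d\,\min_jd_j\le c_3\Pi$. The constants do not depend on $E$, $Z$, $K$ or the points $w_j$.
\end{lemma}
\begin{proof}
Put $\widehat d=\min_jd_j\in[d,\delta_1]$. We may assume that $d>0$. We may also assume that $\Pi$ is below any given constant, since otherwise both claims hold for large $c_3$.

Apply the maximum principle to $E(z)/\prod_j(z-w_j)^3$. This gives
\[
\|E(z)\|\le K\prod_j\Big(\frac{4|z-w_j|}{3\delta}\Big)^3 .
\]
For $|z-\omega_*|\le\widehat d$ we have $|z-w_j|\le2d_j$, so $\|E(z)\|\le\Pi$. The Schwarz lemma on this smaller disc yields $\|E(w)-E(\omega_*)\|\le2\Pi d/\widehat d$. The same bounds hold for $Z$.

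By \eqref{eq:growth} and Lemma~\ref{lem:lip},
\[
c_0d^2\le\mu(\omega_*)-\mu(w)\le[\mu(\omega_*)-U(\omega_*)]+[U(w)-\mu(w)]\le c\,\Pi .
\]
If $\omega_*$ is regular, Lemma~\ref{lem:key} gives $0\le-c_1d^2+4c_2\Pi d/\widehat d+2c_2\Pi d$. Multiply by $\widehat d/d$ to obtain the second claim.
\end{proof}

We can now state our first main result. Condition \eqref{eq:nondeg} in it is the non-degeneracy assumption of \cite{Aliyev}.

\begin{theorem}[Local superquadratic convergence]\label{thm:local}
Let $\omega_*\in\Omega$ be a strong local maximizer of $\mu$, where $\Omega=\R$ is allowed, and let $\beta_0>0$. There is a constant $c$ with the following property. Suppose that, for some $l\le k$, the errors $e_j=|\omega_j-\omega_*|$ of Algorithm~\ref{alg1} satisfy $ce_j\le1/2$ for $l\le j\le k+1$, and that
\begin{equation}\label{eq:nondeg}
\sigma_{\min}(\ri\omega_*I-V_j^*AV_j)\ge\beta_0\qquad(l\le j\le k).
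\end{equation}
\begin{enumerate}
\item[\bf(i)] We have $\displaystyle(ce_{k+1})^2\le\prod_{j=l}^k(ce_j)^3$.
\item[\bf(ii)] If $\omega_*$ is regular, then $\displaystyle ce_{k+1}\le(ce_k)^2\prod_{j=l}^{k-1}(ce_j)^3$.
\end{enumerate}
Consequently $ce_{k+1}\le(ce_l)^{\rho^{k-l}}$, with $\rho=5/2$ in {\rm(i)} and $\rho=(3+\sqrt{13})/2$ in {\rm(ii)}.
\end{theorem}
\begin{proof}
Put $\delta=\min\{\beta,\beta_0\}/2$. For $l\le j\le k$, the function $E_j(\omega)=H^{\cV_j}(\ri\omega)-H(\ri\omega)$ is analytic on $|\omega-\omega_*|\le\delta$, with norm at most $K=2\|B\|\|C\|/\delta$. With the constants of Lemma~\ref{lem:step}, fix
\[
c=\max\{\alpha,\ 1/\delta_1,\ 2c_3K\alpha^3\}.
\]
By Lemma~\ref{lem:interp}, $E_j$ vanishes to order at least three at $\omega_l,\dots,\omega_j$. So Lemma~\ref{lem:step} applies with $E=E_j$, $Z=0$ and $w=\omega_{j+1}$.

Using only the zero $\omega_j$, we get
\[
e_{j+1}^2\le c_3K\alpha^3\max\{e_{j+1},e_j\}^3\le\tfrac14\max\{e_{j+1},e_j\}^2 .
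\]
Hence $e_{j+1}\le e_j/2$. If $e_k=0$, there is nothing more to prove. Otherwise $\omega_l,\dots,\omega_k$ are distinct, and we apply Lemma~\ref{lem:step} to $E_k$ with all of them. Then $d_j=e_j$ and $\min_jd_j=e_k$, which gives (i) and (ii).

Applying these inequalities at each step gives $ce_{l+j}\le(ce_l)^{y_j}$, where $y_0=1$. In (i), $y_j=\frac32(\frac52)^{j-1}$ for $j\ge1$. In (ii), $y_{j+1}=2y_j+3\sum_{i<j}y_i$, so that $y_1=2$ and $y_{j+1}=3y_j+y_{j-1}$. Since $\rho_*^2=3\rho_*+1$, we have $y_j\ge\rho^{j-1}$ in both cases.
\end{proof}

The quadratic estimate of \cite{Aliyev} is part (ii) for type (a) and $l=k$. Note that the proof allows the initial subspace to contain further vectors.

\subsection{Global convergence}

From now on in this section, $\Omega$ is compact. Let $\mu_*=\max_\Omega\mu$, and let $\Omega_*$ be the set of points of $\Omega$ where this maximum is attained. The next lemma takes the place of continuity of $\mu$.

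\begin{lemma}\label{lem:loj}
\begin{enumerate}
\item[\bf(i)] There are constants $c,\theta$ such that, whenever $\omega\in\Omega$, $\eta\in[0,1]$ and $\mu(H(\ri\omega),\eta)\ge\mu_*$,
\[
\mu(H(\ri\omega),\eta)-\mu_*+\dist(\omega,\Omega_*)\le c\,\eta^\theta .
\]
\item[\bf(ii)] If $\omega_*\in\Omega_*$ is transversal, there is a constant $c$ such that, for $\omega$ near $\omega_*$ and $\eta\ge0$, the inequality $\mu(H(\ri\omega),\eta)\ge\mu_*$ implies $|\omega-\omega_*|\le c\,\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\chi(\eta)$ be the supremum of the left-hand side over all admissible $\omega$. Then $\chi$ is bounded and $\chi(0)=0$. Suppose that $\eta_j\to0$ and that corresponding admissible points $w_j$ converge to $w$. Upper semicontinuity gives
\[
\mu_*\le\limsup_j\mu(H(\ri w_j),\eta_j)\le\mu(w)\le\mu_*.
\]
Thus $w\in\Omega_*$, and by compactness $\chi(\eta)\to0$ as $\eta\to0$.

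The function \eqref{eq:mueta} is semialgebraic, and $\omega\mapsto H(\ri\omega)$ is analytic near $\Omega$. Hence $\chi$ is definable in $\R_{\rm an}$, the real field with restricted analytic functions. A univariate function definable in $\R_{\rm an}$ either vanishes for all small $\eta>0$ or is asymptotic to a nonzero multiple of a rational power of $\eta$ as $\eta\to0^+$; see \cite{vdDM}. Since $\chi(\eta)\to0$, such a power is positive, and (i) follows.

(ii) Let $t=\omega-\omega_*\neq0$, and let $\tau>0$ be small and fixed. Note that $\mu_*=\sigma_1(M_*)$. If $\min\{m,p\}\ge2$, choose $\gamma=|t|/\tau$. Then
\[
T(H(\ri\omega),\gamma)=\begin{bmatrix}M_*&0\\ \pm\tau Y&M_*\end{bmatrix}+O(t).
\]
For $\tau=0$, the largest singular value $\mu_*$ of the block matrix is double. By first-order perturbation theory it splits into $\mu_*\pm\frac12\tau|u^TYv|+O(\tau^2)$. If $\min\{m,p\}=1$, choose $\gamma=\operatorname{sign}(u^TYv)\,\tau/t$. Then $\phi(H(\ri\omega),\gamma)=\mu_*-\tau|u^TYv|+O(\tau^2)+O(t)$. In both cases there are constants $c',c''$ such that, for small $t$,
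\[
\mu(H(\ri\omega),\eta)\le\mu_*-c'+c''\eta/|t| .
\]
This proves (ii).
\end{proof}

We measure the error at iteration $k$ of Algorithm~\ref{alg2} by
\[
\Delta_k:=u_k-\mu_*+\dist(\omega_{k+1},\Omega_*).
\]
Let $N(\varepsilon)$ be the total number of iterations with $\Delta_k>\varepsilon$.

\begin{theorem}[Global convergence]\label{thm:global}
Let $A$ be stable, let $\Omega$ be a compact interval, and let $\kappa$ satisfy \eqref{eq:kappa}. There is a constant $c$ such that the following statements hold for Algorithm~\ref{alg2}, for every initial subspace and every $\varepsilon\in(0,1/3)$.
\begin{enumerate}
\item[\bf(i)] At every iteration, $\mu(\omega_{k+1})\le\mu_*\le u_k$, with equalities if the algorithm stops. Moreover, $N(\varepsilon)\le c\log(\kappa/\varepsilon)$.
\item[\bf(ii)] If $\Omega_*$ is finite, there are constants $\rho(\omega_*)>1$ such that
\[
N(\varepsilon)\le c\log\kappa+\sum_{\omega_*\in\Omega_*}\frac{\log\log(1/\varepsilon)}{\log\rho(\omega_*)} .
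\]
One can take $\rho(\omega_*)=5/2$ if $\omega_*$ is strong, $\rho(\omega_*)=(3+\sqrt{13})/2$ if it is regular, and $\rho(\omega_*)=4$ if it is transversal.
\end{enumerate}
In particular, for $\Omega$ as in \eqref{eq:Omega}, the numbers $1/u_k$ are lower bounds for $r_\R(A;B,C)$ that reach it or converge to it.
\end{theorem}
\begin{proof}
(i) Put $\eta_k=2\kappa\|R^{\cV_k}(\omega_{k+1})\|$. Lemma~\ref{lem:res}(i) gives
\begin{equation}\label{eq:sandwich}
\mu(\omega_{k+1})\le\mu_*\le u_k\le\mu(H(\ri\omega_{k+1}),\eta_k).
\end{equation}
If the algorithm stops, then $\eta_k=0$, equality holds throughout, and $\Delta_k=0$. We disregard such a final iteration. The remaining iterates are distinct, because the residual vanishes at earlier iterates. By Lemma~\ref{lem:loj}(i),
\begin{equation}\label{eq:Delta}
\Delta_k\le c\,\eta_k^\theta\qquad\text{if }\eta_k\le1 .
\end{equation}
Cover $\Omega$ by a constant number of intervals of length $\beta/2$. If $\omega_{k+1}$ lies in an interval that contains $\nu$ earlier iterates, then $\eta_k\le2\kappa\|B\|8^{-\nu}$ by Lemma~\ref{lem:res}(ii). By \eqref{eq:Delta}, each interval therefore contributes at most $c\log(\kappa/\varepsilon)$ to $N(\varepsilon)$.

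(ii) Put $\delta=\beta/4$ and $\alpha=3/\delta$. Around each point of $\Omega_*$ take an interval of a small constant radius $\delta_0<1/3$, with $\log(\alpha\delta_0)\le-1$. We require that its center is the nearest point of $\Omega_*$ to each of its points, and that Lemma~\ref{lem:step} or Lemma~\ref{lem:loj}(ii) holds on it where applicable. By (i), at most $N(\delta_0)\le c\log\kappa$ iterates lie outside these intervals.

Fix $\omega_*\in\Omega_*$, and let $w_1,w_2,\dots$ be the iterates in its interval, in order of appearance. Put $x_\nu=-\log(\alpha|w_\nu-\omega_*|)\in[1,\infty]$. Consider the iteration $k$ that produces $w_{\nu+1}$, and put $v_j=\min\{x_{\nu+1},x_j\}\ge1$. Since $\alpha\ge2/\beta$, Lemma~\ref{lem:res}(ii) gives
\begin{equation}\label{eq:eta}
\eta_k\le2\kappa\|B\|\exp\Big(-3\sum_{j\le\nu}v_j\Big).
\end{equation}
We claim that, if $\nu\ge1$ and $x_{\nu+1}$ is finite,
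\begin{equation}\label{eq:rec}
x_{\nu+1}\ge-c_4\log\kappa+\Lambda(v_1,\dots,v_\nu),\qquad\Lambda(v):=a\sum_jv_j-b\max_jv_j,
\end{equation}
where $c_4$ is a constant and
\[
(a,b)=\begin{cases}(3\theta,0)&\text{in every case},\\ (3,0)&\text{if $\omega_*$ is transversal},\\ (3/2,0)&\text{if $\omega_*$ is strong},\\ (3,1)&\text{if $\omega_*$ is regular}.\end{cases}
\]
The first line follows from \eqref{eq:eta} and $|w_{\nu+1}-\omega_*|\le c\eta_k^\theta$. The latter inequality is a consequence of \eqref{eq:Delta} if $\eta_k\le1$, and it is trivial otherwise. The second line follows in the same way from \eqref{eq:sandwich} and Lemma~\ref{lem:loj}(ii). For the last two lines, apply Lemma~\ref{lem:step} with
\[
E=-CD^{-1}R^{\cV_k},\qquad Z=\kappa R^{\cV_k},\qquad K=c\kappa .
\]
Its hypotheses hold by \eqref{eq:ls}, by Lemma~\ref{lem:res}(ii) and (iii), and because $U^{\cV_k}(w_{\nu+1})\ge U^{\cV_k}(\omega_*)$.

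The function $\Lambda$ is positively homogeneous, nondecreasing in each entry, and superadditive under concatenation of lists of positive numbers. We let it be zero on the empty list. Choose $\nu_0\le c\log\kappa$ such that
\[
a\nu_0-b\ge1+c_4\log\kappa\qquad\text{and}\qquad2\kappa\|B\|\exp(-3\nu_0)\le1 .
\]
Discard the first $\nu_0$ points $w_j$ and renumber the others. Since the discarded $v_j$ are at least one, \eqref{eq:rec} and \eqref{eq:eta} give, for all $\nu\ge0$,
\begin{equation}\label{eq:rec2}
x_{\nu+1}\ge1+\Lambda(v_1,\dots,v_\nu)\ \ \text{or}\ \ x_{\nu+1}=\infty,\qquad\eta_k\le\exp\Big(-3\sum_{j\le\nu}v_j\Big).
\end{equation}

Define $y_{\nu+1}=1+\Lambda(y_1,\dots,y_\nu)$ for $\nu\ge0$. This sequence increases, and with $y_0=0$ and $y_1=1$ it satisfies
\[
y_{\nu+1}=(1+a-b)y_\nu+by_{\nu-1}.
\]
Hence $y_\nu\ge\rho^{\nu-2}$ for $\nu\ge1$, where $\rho$ is the positive root of $\rho^2=(1+a-b)\rho+b$. In the four cases, $\rho$ equals $1+3\theta$, $4$, $5/2$ and $\rho_*$.

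We show by induction that $x_\nu\ge y_\nu$. Suppose that this holds up to $\nu$, but $\vartheta:=x_{\nu+1}/y_{\nu+1}<1$. Then $v_j\ge\min\{\vartheta y_{\nu+1},y_j\}\ge\vartheta y_j$ for $j\le\nu$. By \eqref{eq:rec2},
\[
x_{\nu+1}\ge1+\vartheta(y_{\nu+1}-1)>\vartheta y_{\nu+1}=x_{\nu+1},
\]
a contradiction.

At the iteration that produces $w_{\nu+1}$, with $\nu\ge1$, we thus have $v_\nu\ge\rho^{\nu-2}$. By \eqref{eq:Delta} and \eqref{eq:rec2}, $\Delta_k\le c\exp(-3\theta\rho^{\nu-2})$. This exceeds $\varepsilon$ only if $\nu\le c+\log\log(1/\varepsilon)/\log\rho$. Adding the discarded points and summing over $\Omega_*$ completes the proof.
\end{proof}

\begin{remark}[The choice of $\kappa$]
A crude $\kappa$ suffices, as it enters only through its logarithm. For example, a Lyapunov inequality $A^TX+XA\preceq-I$ with $X\succ0$ gives $\|D(\omega)^{-1}\|\le2\|X\|$. If no bound is known, run Algorithm~\ref{alg2} for $j=1,2,\dots$ with $\kappa=2^j$ and at most $2^j$ iterations, keeping the subspace between runs. Theorem~\ref{thm:global} applies for all large $j$, with $\log\kappa=O(j)$. So the smallest $u_k$ of run $j$ converges to $\mu_*$. For finite $\Omega_*$ and large $j$, its error is at most $\exp(-\exp(c2^j))$. In this version one does not know from which run onward the bounds are valid.
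\end{remark}

\section{An Example Attaining the Order}\label{sec:example}

We now show that the exponent in Theorem~\ref{thm:local}(ii) is the best possible, even for type (a). The search is restricted to an interval around a local maximizer, and two initial interpolation points are used.

\begin{theorem}\label{thm:sharp}
There is a real system with $n=\infty$, $m=p=2$ and $A+A^*\preceq-I$, for which $\omega_*=\sqrt3$ is a regular maximizer of type (a), and there is an interval $\Omega$ centered at $\omega_*$, with the following property. Start Algorithm~\ref{alg1} on $\Omega$ from $\cV_2=\cK(\omega_1)+\cK(\omega_2)$, where $\omega_1,\omega_2\in\Omega$ and $0<e_2\le e_1^2$. Then \eqref{eq:nondeg} holds with $\beta_0=1/2$, and $\rho_*^{-k}\log(1/e_k)$ stays between two positive numbers.
\end{theorem}
\begin{proof}
\emph{Step 1: the matrix $M_*$.} For $z\in\C$, the singular values of $T(z,\gamma)$ are
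\[
s_\pm(z,\gamma)=\sqrt{|z|^2+g^2(\Imag z)^2}\pm g|\Imag z|,\qquad g=(\gamma^{-1}-\gamma)/2 .
\]
Let $h(s)=1/(s+1)$ and $h_*=h(\ri\omega_*)=(1-\ri\sqrt3)/4$. For real $y$, put
\[
M_y=\begin{bmatrix}\ri&0\\ y&h_*\end{bmatrix}.
\]
Then $\phi(M_0,\gamma)=\max\{\gamma,s_+(h_*,\gamma)\}$, and $\gamma=s_-(\ri,\gamma)$. The unique minimizer is the crossing point $\gamma_0\in(0,1)$ of the two branches, so $M_0$ is of type (b). By Lemma~\ref{lem:lip}, the minimizers $\gamma_y$ for $M_y$ tend to $\gamma_0$ as $y\to0$.

For $y\ne0$ and $\gamma<1$, all singular values of $T(M_y,\gamma)$ are simple. To see this, permute this invertible matrix into the form $\left[\begin{smallmatrix}T_1&0\\yI&T_2\end{smallmatrix}\right]$, with $T_1=T(\ri,\gamma)$ and $T_2=T(h_*,\gamma)$. Singular vectors $(u_1,u_2)$ and $(v_1,v_2)$ for a singular value $\sigma$ satisfy
\[
(\sigma^2I-T_1^TT_1)v_1=\sigma yu_2,\qquad(\sigma^2I-T_2T_2^T)u_2=\sigma yv_1,
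\]
and they are determined by $v_1$. If $\sigma$ were multiple, the product $(\sigma^2I-T_2T_2^T)(\sigma^2I-T_1^TT_1)$ would equal $\sigma^2y^2I$. This is impossible, because $T_1^TT_1$ is diagonal and $T_2T_2^T$ is not.

Thus $M_y$ is of type (a) for small $y\ne0$. The differential of $\mu$ is $d\mu(M_y)[E]=u^TT(E,\gamma_y)v$, where $u,v$ are unit singular vectors for $\sigma_2$, and $u^T\partial_\gamma T(M_y,\gamma_y)v=0$. Along a sequence $y\to0$, these vectors converge to a combination of the singular vectors of the two crossing branches, with squared weights $\vartheta$ and $1-\vartheta$. Stationarity gives $\vartheta+(1-\vartheta)\partial_\gamma s_+(h_*,\gamma_0)=0$, so $0<\vartheta<1$. Moreover,
\[
d\mu(M_y)[\diag(z_1,z_2)]\to\vartheta\,d_zs_-(\ri,\gamma_0)[z_1]+(1-\vartheta)\,d_zs_+(h_*,\gamma_0)[z_2].
\]
By the formula for $s_\pm$, this limit is nonzero when $(z_1,z_2)$ is $(\ri,0)$, $(0,h_*)$ or $(0,\ri h_*)$. We can therefore fix $M_*=M_y$ of type (a) such that
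\begin{equation}\label{eq:grad}
d\mu(M_*)[\diag(\ri,0)]\ne0,\qquad d\mu(M_*)[\diag(0,\ri^kh_*)]\neq0\quad\text{for all integers }k .
\end{equation}

\emph{Step 2: the system.} Let the second column of $H$ be $(0,h)^T$. Let its first column be $\mathbf p(s)/(s+1)^6$, where $\mathbf p$ is a real vector polynomial of degree at most five. By Hermite interpolation at $\pm\ri\omega_*$, we can prescribe the value and the first two derivatives of this column at $\ri\omega_*$. By \eqref{eq:grad}, we can choose them so that $H(\ri\omega_*)=M_*$, $\mu'(\omega_*)=0$ and $\mu''(\omega_*)<0$.

Realize $H$ on $\R^6\oplus\ell^2$ with
\[
A=\diag\big(-I+\tfrac12S_6,\ -I+\tfrac12S\big),
\]
where $S_6$ and $S$ are the forward shifts. Each of the two inputs drives the first coordinate of its own block. The state of the first block has entries $2^{-j}(s+1)^{-j-1}$ for $0\le j\le5$, so a real output matrix produces the first column. The first coordinate of the second block produces $h$. Since $A+A^*\preceq-I$, condition \eqref{eq:nondeg} holds with $\beta_0=1/2$ for every subspace.

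\emph{Step 3: the reduced models.} Identify the complexification of $\ell^2$ with the Hardy space $\mathcal H^2$ of the unit disc, so that $S$ is multiplication by $z$. For distinct points $\omega_1,\dots,\omega_k$ with $k\ge2$, we have $\cV_k=\C^6\oplus\mathcal W_k$. Here $\mathcal W_k$ consists of the functions $f/q$, where $f$ is a polynomial of degree less than $3k$ and $q(z)=\prod_j(1+\ri\omega_j-z/2)^3$. Its orthogonal complement is $\Theta\mathcal H^2$, with the Blaschke product
\[
\Theta(z)=q(z)^{-1}\prod_{j=1}^k\big((1-\ri\omega_j)z-\tfrac12\big)^3 .
\]
For $\omega\notin\{\omega_1,\dots,\omega_k\}$ put $\zeta=2(1+\ri\omega)$. The function
\[
x(z)=\frac{1-\Theta(z)/\Theta(\zeta)}{1+\ri\omega-z/2}
\]
lies in $\mathcal W_k$, and its residual $\Theta/\Theta(\zeta)$ is orthogonal to $\mathcal W_k$. It is therefore the Galerkin solution in the second block. Evaluating it at $z=0$ gives
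\[
E_k(\omega):=H^{\cV_k}(\ri\omega)-H(\ri\omega)=-\diag(0,\pi_k(\omega)),
\]
where
\[
\pi_k(\omega)=h(\ri\omega)\prod_{j=1}^k(\omega-\omega_j)^3G(\omega,\omega_j)^3,\qquad
G(\omega,w)=\frac{\ri}{(1+\ri w)\big(4(1-\ri w)(1+\ri\omega)-1\big)} .
\]
Note that $G(\omega_*,\omega_*)^3=\ri/30^3$.

\emph{Step 4: the lower bound.} Below, $o(1)$ denotes a quantity that tends to zero with the length of $\Omega$, uniformly in $k$. For short $\Omega$, Theorem~\ref{thm:local}(ii) and the choice of $\omega_2$ give $e_{j+1}\le ce_j^2\le e_j/2$ for all $j$. Suppose inductively that $e_1,\dots,e_k>0$, with $k\ge2$. Then $\omega_1,\dots,\omega_k$ are distinct, and $e_j/2\le|\omega_{k+1}-\omega_j|\le2e_j$. The quantities $\sum_{j\le k}e_j$, $ke_k$ and $e_k\sum_{j<k}e_j^{-1}$ are all $o(1)$. Since $G(\omega_{k+1},\omega_j)=G(\omega_*,\omega_*)(1+O(e_j))$, we obtain
\[
\pi_k(\omega_{k+1})=(1+o(1))\,\ri^kh_*\prod_{j=1}^k\Big(\frac{\omega_{k+1}-\omega_j}{30}\Big)^3,\qquad
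\frac{\pi_k'(\omega_{k+1})}{\pi_k(\omega_{k+1})}=\frac{3+o(1)}{\omega_{k+1}-\omega_k}.
\]
The point $\omega_{k+1}$ is an interior maximizer of $\mu(H(\ri\omega)+E_k(\omega))$, and $\mu$ is analytic near $M_*$. Hence, at $\omega=\omega_{k+1}$,
\[
0=\mu'(\omega)+O(|\pi_k(\omega)|)+\big(d\mu(M_*)+o(1)\big)[E_k'(\omega)] .
\]
Up to a factor $1+o(1)$, the matrix $E_k'(\omega_{k+1})$ is a real multiple of $\diag(0,\ri^kh_*)$. By \eqref{eq:grad}, the last term thus has modulus at least a constant times $|\pi_k(\omega_{k+1})|/e_k$, and it dominates the middle term. Since $|\mu'(\omega_{k+1})|=O(e_{k+1})$, there is a constant $c'\in(0,1)$ with
\[
c'e_{k+1}\ge(c'e_k)^2\prod_{j<k}(c'e_j)^3 .
\]
In particular $e_{k+1}>0$, which continues the induction. The numbers $x_j=-\log(c'e_j)$ satisfy $x_{k+1}\le2x_k+3\sum_{j<k}x_j$ for $k\ge2$. The corresponding recurrence with equality grows like $\rho_*^k$, so $\log(1/e_k)=O(\rho_*^k)$. The reverse bound is Theorem~\ref{thm:local}(ii).
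\end{proof}

\section{Conclusion}

Under the assumptions that were known to give quadratic convergence, the subspace method of \cite{Aliyev} has R-order at least $(3+\sqrt{13})/2$, and this exponent is sharp for the local iteration. As long as the reduced resolvents stay bounded, the method is superquadratic at every strong maximizer, whatever the multiplicity of the singular value. A least-squares model with a residual term inside the inner minimization removes both the assumption on the reduced resolvents and the need for a good start. Given a resolvent bound for $A$ and a sufficiently large frequency interval, it produces convergent lower bounds for the radius even where $\mu$ is discontinuous.

Our analysis counts subspace iterations in exact arithmetic, and we have not reported numerical experiments. An efficient solver for the reduced problem of Algorithm~\ref{alg2} remains to be developed. We have also not determined whether the order $5/2$ at strong maximizers is the best possible.

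\end{document}
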